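# On the Cost of Imposing Concavity on Flexible Functional Forms for Convex Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Theory requires utility to be quasi-concave, but flexible functional forms are often constrained to be concave. We determine how many additional terms this costs. There are $n\ge2$ goods and bundles lie in a box. Utility is a non-decreasing polynomial, of degree less than $k$ in each argument, in transformations of the individual quantities that are analytic with positive derivatives. Error is measured by the Hausdorff distance between upper contour sets. Under concavity, the worst-case error over continuous, monotone, convex preferences has exact order $k^{-2/(n+3)}$. Under quasi-concavity, it lies between constant multiples of $1/k$ and $(\log k)^5/k$. For preferences with an analytic utility function and positive marginal utilities, the quasi-concave error decays geometrically. The concave error is then $O(1/k)$, and a classical example attains this order.

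*Key words:* Concavifiability; Flexible functional forms; Polynomial approximation; Quasi-concavity

## 1 Introduction

Convex preferences are described by quasi-concave utility functions. In applied work it is convenient to assume more. Concave functions form a convex cone and quasi-concave functions do not, so concavity gives a simpler parameter space.

McCausland (2008) makes this choice explicitly. His functional form is a polynomial in transformed quantities, and both his priors and his simulation methods use the convexity of the set of admissible coefficients. He recognizes that some convex preferences have no concave representation (de Finetti, 1949). He appeals to the approximation theorem of Kannai (1974) as a reason to regard the loss as mild.

Kannai's theorem is a statement about density, while an econometrician works with finitely many terms. We ask how many terms it takes to reproduce an indifference map to a given accuracy, and how many of them are needed only because of concavity.

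Three lines of earlier work bear on the question. The first concerns preferences. Kannai (1974) and Mas-Colell (1974) approximate convex preferences by better behaved ones, and Kannai (1977) characterizes concavifiability. Bolte and Pauwels (2022) realize nested, smooth, positively curved planar convex sets as sublevel sets of a smooth convex function.

The second concerns approximation of the values of a function under shape constraints. See Shvedov (1981) and Bondarenko, Prymak and Shevchuk (2026) for convex polynomials, and Park and Kim (2026) for neural approximation of convex and quasi-convex functions. Closeness of values does not control indifference surfaces where marginal utility is small.

The third, which includes Hammer (1963) and Kroó (2010), approximates a single convex body by a level set of a polynomial. Our difficulty is that one polynomial must fit a whole nested family. We know of no earlier rates for that problem.

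We obtain the following errors, under the assumptions of Section 2.

| Preferences | Concave form | Quasi-concave form |
|---|---|---|
| Continuous, monotone and convex (worst case) | exact order $k^{-2/(n+3)}$ | between $c/k$ and $C(\log k)^5/k$ |
| Convex, with analytic utility and positive marginal utilities | $O(1/k)$, attained by an example | $O(e^{-ck})$ |

With two goods, for instance, guaranteeing accuracy $\epsilon$ takes on the order of $\epsilon^{-5}$ terms under concavity. Under quasi-concavity it takes $\epsilon^{-2}$ terms, up to logarithmic factors.

Section 2 sets out definitions and preliminary results. Section 3 treats the concave form, and Section 4 the quasi-concave form. Section 5 turns to analytic preferences, and Section 6 draws conclusions. An appendix collects the facts about polynomials that we use.

## 2 Preferences and Parametric Classes of Functions

### 2.1 The Functional Form

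Let $n\ge2$. After a change of units, the domain is $\bar X=[0,1]^n$. We write $\mathbf 1=(1,\dots,1)$.

Fix a transformation $\phi(x)=(\phi_1(x_1),\dots,\phi_n(x_n))$. Each $\phi_i$ is real analytic near $[0,1]$ and satisfies $0<\alpha\le\phi_i'\le\beta$ on $[0,1]$. The identity and the shifted logarithms of McCausland (2008) both qualify. For $k\ge2$, let $\mathcal P_k$ be the space of real polynomials in $\phi(x)$ of degree less than $k$ in each argument.

A function is *regular* if it is non-decreasing and concave on $\bar X$. It is *quasi-regular* if it is non-decreasing and quasi-concave there.

We write $|\cdot|$ for the Euclidean norm, $d_H$ for Hausdorff distance, and $\partial_\theta$ for the derivative along a unit vector $\theta$. The norm $\|f\|$ is the largest absolute value on $\bar X$ of $f$ and its first and second partial derivatives.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $n$ and $\phi$, except in Section 5. The number $\epsilon>0$ is always sufficiently small.

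### 2.2 Ordinal Error

Let $\mathcal V$ be the set of continuous quasi-regular functions $v$ such that $v(x)>v(y)$ whenever $x_i>y_i$ for all $i$. These represent the continuous, monotone, convex preferences on $\bar X$.

A *contour set* of $v$ is a non-empty set $\{x\in\bar X:v(x)\ge t\}$. Define

$$D(v,u)=\sup_K\inf_U d_H(K,U),$$

where $K$ ranges over the contour sets of $v$ and $U$ over those of $u$. This error depends only on the two preferences. The objects of study are

$$R_k(v)=\inf\{D(v,u):u\in\mathcal P_k\text{ regular}\},$$

$$Q_k(v)=\inf\{D(v,u):u\in\mathcal P_k\text{ quasi-regular}\}.$$

Both are non-increasing in $k$ and at most $\sqrt n$, so it suffices to prove our bounds for large $k$.

Call $K\subseteq\bar X$ *admissible* if it is non-empty, closed and convex, and if $x\in K$ and $x\le x'\in\bar X$ imply $x'\in K$. For such a set, put

$$d_K(x)=\operatorname{dist}(x,K+\mathbb R^n_+).$$

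This function is convex, non-increasing and 1-Lipschitz on $\mathbb R^n$. On $\bar X$ it equals $\operatorname{dist}(x,K)$.

*Edge $l$* is the segment of $\bar X$ on which all coordinates other than $x_l$ equal one. An admissible set $K$ meets it in the part where $x_l\ge\min_{x'\in K}x'_l$. We call this minimum the *threshold* of $K$ on edge $l$. Sets within Hausdorff distance $\epsilon$ have thresholds within $\epsilon$.

### 2.3 Preliminary Results

Our first result reduces an indifference map to a finite chain. The device of examining a convex set from a distance comes from Dudley (1974) and Bronshtein and Ivanov (1975).

**Result 2.1** *Every $v\in\mathcal V$ has contour sets $K_0\subseteq\dots\subseteq K_N=\bar X$, beginning with its smallest one, such that $d_H(K_{j-1},K_j)\le\epsilon$ and $N\le C\epsilon^{-(n+1)/2}$. In particular, every contour set is within $\epsilon$ of some $K_j$.*

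*Proof.* The map $t\mapsto\{v\ge t\}$ is Hausdorff continuous on $[v(0),v(\mathbf 1)]$. Continuity from the left follows from compactness. For $t<v(\mathbf 1)$, the set is the closure of its interior, and $v>t$ on that interior. This gives continuity from the right.

We may therefore choose successive sets at distance exactly $\epsilon$ until $\bar X$ is within $\epsilon$. It remains to count the steps.

Let $K\subseteq K'$ be at distance $\epsilon$. Choose $b\in K'$ at distance $\epsilon$ from $K$, let $a$ be its projection on $K$, and put $\theta=(b-a)/\epsilon$. Consider $z=b+s\theta+y$, where $1\le s\le2$, $y\perp\theta$ and $|y|\le\sqrt\epsilon$. Then

$$\operatorname{dist}(z,K)-\operatorname{dist}(z,K')\ge\theta\cdot(z-a)-|z-b|\ge\epsilon+s-\sqrt{s^2+\epsilon}\ge\epsilon/2.$$

The left side is non-negative everywhere, so its integral over $[-3,4]^n$ is at least $c\epsilon^{(n+1)/2}$. Along the chain, these integrals telescope to at most $7^n\sqrt n$. $\square$

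The second result turns a chain into a preference. It applies to finite chains as well, since we can extend them by repeating $\{\mathbf 1\}$.

**Result 2.2** *Let $K_1\supseteq K_2\supseteq\cdots$ be admissible sets with intersection $\{\mathbf 1\}$, and let $\eta_j>0$. There is a concave $v\in\mathcal V$ that has a contour set within $\eta_j$ of $K_j$ for every $j$.*

*Proof.* Choose $a_j>0$ decreasing so quickly that $t_j\equiv\sqrt n\sum_{i>j}a_i\le\eta_ja_j$. Put $v=-\sum_ja_jd_{K_j}$. This function is continuous and regular, and on $\bar X$,

$$K_j\subseteq\{v\ge-t_j\}\subseteq\{d_{K_j}\le\eta_j\}.$$

If $x_i>y_i$ for all $i$, then $y\notin K_j$ for some $j$, and $d_{K_j}(x)<d_{K_j}(y)$. Hence $v\in\mathcal V$. $\square$

## 3 Approximation by Regular Functions

**Result 3.1** *For all $k\ge2$,*

$$ck^{-2/(n+3)}\le\sup_{v\in\mathcal V}R_k(v)\le Ck^{-2/(n+3)}.$$

*The lower bound also holds when the supremum is restricted to concave $v$.*

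We prove the upper bound first. The lower bound has two parts. Concavity forces the utility shortfall $u(\mathbf 1)-u$ to grow by a constant factor at each link of a long chain. We then arrange for all of this growth to occur over a distance of order $\epsilon$, and show that a polynomial cannot keep pace.

### 3.1 The Upper Bound

Take the chain of Result 2.1 and put

$$F=\epsilon^{-1}\sum_{j=0}^N2^jd_{K_j}.$$

This function is non-negative, convex and non-increasing on $\mathbb R^n$, with Lipschitz constant at most $2^{N+1}/\epsilon$. On $K_j$,

$$F\le\sum_{i<j}2^i(j-i)\le2^{j+1}.$$

Choose $T=C\epsilon^{-(n+1)/2}\ge4N$ and $\sigma=\epsilon/\sqrt T$. With $Z$ a standard normal vector, define

$$G(x)=\mathbb E\,F(x+\epsilon\mathbf 1+\sigma Z).$$

Then $G$ is convex and non-increasing. If $\max_i|Z_i|\le\sqrt T$, the integrand is at most $F(x)$. Otherwise it is at most $F(x)+2^{N+1}|Z|$.

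By the Cauchy–Schwarz inequality, the expected excess is at most $C2^Ne^{-T/4}\le1$. Together with Jensen's inequality, this gives

$$F(x+\epsilon\mathbf 1)\le G(x)\le F(x)+1.\tag{1}$$

As a Gaussian convolution, $G$ is entire, and

$$|G(x+\mathrm iy)|\le e^{|y|^2/(2\sigma^2)}G(x).$$

Thus $|G|\le e^{CT}$ on the complex $\epsilon$-neighbourhood of $\bar X$.

Let $q(x)=n^{-1}\sum_ie^{-x_i}$. By Result A.1, for $k\ge CT/\epsilon$ there is a $P\in\mathcal P_k$ with

$$\|P-G-q\|\le\frac1{3n^2}.$$

On $\bar X$, the first partial derivatives of $q$ are at most $-1/(en)$, and its Hessian is at least $I/(en)$. Hence $-P$ is regular.

By (1), $P\le2^{j+1}+3\le5\cdot2^j$ on $K_j$. Conversely, $P(x)\le5\cdot2^j$ implies $F(x+\epsilon\mathbf 1)\le6\cdot2^j$, and so $d_{K_j}(x)\le(6+\sqrt n)\epsilon$. Therefore $R_k(v)\le(7+\sqrt n)\epsilon$ whenever $k\ge C\epsilon^{-(n+3)/2}$. This proves the upper bound. $\square$

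### 3.2 Growth Forced by Concavity

The next claim is a quantitative form of the obstruction to concavification that goes back to de Finetti (1949).

**Claim 3.1** *Let $K_0\subseteq\dots\subseteq K_N$ be admissible, with $N\ge\epsilon^{-1/2}$. Suppose that for each $1\le j<N$ there are $a\in K_{j-1}$ and $b\in K_{j+1}$ with*

$$\operatorname{dist}\left(\tfrac35a+\tfrac25b,\;K_j\right)>2\epsilon.\tag{2}$$

*Let $u$ be continuous and regular, and put $F=u(\mathbf 1)-u$. If $U_j=\{F\le t_j\}$ is within $\epsilon$ of $K_j$ for every $j$, then $t_2>0$ and $\log(t_N/t_2)\ge N/3$.*

*Proof.* Each $t_j$ is non-negative, since $F\ge0$. Choose $a'\in U_{j-1}$ and $b'\in U_{j+1}$ within $\epsilon$ of $a$ and $b$. By (2), $\frac35a'+\frac25b'\notin U_j$. Convexity of $F$ gives $t_j<\frac35t_{j-1}+\frac25t_{j+1}$, or

$$t_{j+1}-t_j>\tfrac32(t_j-t_{j-1}).$$

To start the recursion, take $j=1$. Since $a\in K_1$, convexity of the distance and (2) give $\operatorname{dist}(b,K_1)>5\epsilon$. Hence $\operatorname{dist}(b',U_1)>3\epsilon$, and in particular $t_2>t_1$.

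Because $F(\mathbf 1)=0$, the point $\mathbf 1+(t_1/t_2)(b'-\mathbf 1)$ lies in $U_1$. Thus $(1-t_1/t_2)\sqrt n\ge3\epsilon$, and

$$t_N\ge(3/2)^{N-2}(t_2-t_1)\ge(3/2)^{N-2}\,\frac{3\epsilon}{\sqrt n}\,t_2.$$

The claim follows, since $\log(3/2)>1/3$ and $N\ge\epsilon^{-1/2}$. $\square$

### 3.3 The Lower Bound

**Claim 3.2** *There is a finite chain of admissible sets, all containing $[3/4,1]^n$, with the following property. If a regular $u\in\mathcal P_k$ has a contour set within $\epsilon$ of each member, then $k\ge c\epsilon^{-(n+3)/2}$.*

*Proof.* We build the chain in two stages and then bound the degree.

*First stage.* Write $x=(y,x_n)$ and put

$$f_0(y)=\frac12+\frac1{4(n-1)}\sum_{i<n}e^{-y_i}.$$

Fix a smooth $\psi:\mathbb R^{n-1}\to[0,1]$, supported in the open unit ball, with $\psi(0)=1$. Let $h=10\epsilon$ and $r=A\sqrt\epsilon$, where $A$ is a large constant. Choose points $y^1,\dots,y^M\in[5/8,7/8]^{n-1}$ at mutual distances at least $2r$, with $M\ge c\epsilon^{-(n-1)/2}\ge2$. Define

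$$\psi_l(y)=\psi\big((y-y^l)/r\big)\quad(l<M),\qquad\psi_M=1-\sum_{l<M}\psi_l.$$

These functions are non-negative and sum to one. Each $\psi_l$ equals one at $y^l$ and zero at the other chosen points. Extend $\psi_l$ and $y^l$ periodically in $l$, and set

$$f_j=f_0-h\sum_{l=1}^j\psi_l,\qquad 0\le j\le N\equiv M\lfloor1/(4h)\rfloor.$$

Then $N\ge c\epsilon^{-(n+1)/2}$ and $\frac14+\frac1{4e}\le f_j\le\frac34$.

Up to a constant, $f_j-f_0$ is a sum of bumps with disjoint supports. Its first derivatives are $O(h/r)$ and its second derivatives are $O(h/r^2)$. For large $A$, each $f_j$ is therefore convex, non-increasing and 1-Lipschitz. The sets

$$K_j=\{x\in\bar X:x_1\ge\tfrac12,\ x_n\ge f_j(y)\}$$

form an admissible chain.

At $y^{j+1}$ we have $f_{j-1}=f_j=f_{j+1}+h$. Let $a$ and $b$ be the points over $y^{j+1}$ on the graphs of $f_{j-1}$ and $f_{j+1}$. Then $\frac35a+\frac25b$ lies $4\epsilon$ below the graph of $f_j$. Its distance from $K_j$ is at least $4\epsilon/\sqrt2$, so (2) holds.

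*Second stage.* Let $H_i=2^{-i-3}$, and let $m$ be the largest integer with $\alpha H_m\ge108\beta\epsilon$. Put

$$L_0=K_2,\qquad L_1=\{x\in\bar X:x_1\ge\tfrac12,\ x_n\ge\tfrac14\}\supseteq K_N.$$

For $1\le i\le m$, obtain $L_{i+1}$ from $L_i$ by reducing one of its two lower bounds by $H_i$. We reduce the bound on $x_1$ when $i$ is odd, and the bound on $x_n$ when $i$ is even. Both bounds stay in $[1/5,1/2]$.

If step $i$ changes coordinate $l$, then $L_{i-1}$ and $L_i$ have a common threshold $\tau_i$ on edge $l$, and $L_{i+1}$ has threshold $\tau_i-H_i$. The required chain consists of all the $K_j$ and $L_i$.

*The degree.* Put $F=u(\mathbf 1)-u$. Choose sublevel sets $\{F\le t_j\}$ and $\{F\le\gamma_i\}$ within $\epsilon$ of $K_j$ and $L_i$, with $\gamma_0=t_2$. Comparing thresholds shows that $t_N<\gamma_1<\dots<\gamma_{m+1}$. Let $J_i=\log(\gamma_i/\gamma_{i-1})$. By Claim 3.1,

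$$J_1\ge N/3.\tag{3}$$

On the edge $l$ associated with step $i$,

$$
\begin{aligned}
0\le F&\le\gamma_{i-1}&&\text{for }x_l\ge\tau_i+\epsilon,\\
F&>\gamma_i&&\text{at }x_l=\tau_i-2\epsilon,\\
0\le F&\le\gamma_{i+1}&&\text{for }x_l\ge\tau_i+\epsilon-H_i.
\end{aligned}
$$

Along this edge, $F/\gamma_{i-1}$ is a polynomial of degree less than $k$ in $\zeta=\phi_l(\tau_i+\epsilon)-\phi_l(x_l)$. Its modulus is at most one on $[-\alpha/4,0]$, and at most $e^{J_i+J_{i+1}}$ on $[-\alpha H_i,\alpha H_i]$. It exceeds $e^{J_i}$ at a point of $(0,3\beta\epsilon]$.

Result A.2(b) gives $J_i\le\frac14(J_i+J_{i+1})+Ck\epsilon/H_i$, that is,

$$J_i\le\tfrac13J_{i+1}+Ck\epsilon\,2^i.$$

Result A.2(a), applied to the interval $[-\alpha/4,0]$, gives $J_m\le Ck$. Since $2^{-m}\le C\epsilon$, iteration yields

$$J_1\le3^{1-m}J_m+Ck\epsilon\sum_{i\ge1}(2/3)^i\le Ck\epsilon.$$

With (3), this gives $k\ge cN/\epsilon\ge c\epsilon^{-(n+3)/2}$. $\square$

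Given $k$, take $\epsilon$ to be a small enough multiple of $k^{-2/(n+3)}$ that the conclusion of Claim 3.2 fails. Apply Result 2.2 to the chain, with tolerance $\epsilon/2$. The resulting concave $v$ has $R_k(v)\ge\epsilon/2$. This completes the proof of Result 3.1. $\square$

### 3.4 A Fixed Preference

The preference just constructed depends on $k$. A single preference can be almost as difficult.

**Result 3.2** *For every positive sequence $\omega_k\to0$, there is a concave $v\in\mathcal V$ such that $R_k(v)\ge\omega_kk^{-2/(n+3)}$ for infinitely many $k$.*

*Proof.* Let $X_i=[1-4^{-i},1]^n$. If $K\subseteq X_i$ and $U$ are admissible, then $d_H(K,U\cap X_i)\le d_H(K,U)$. To see this, replace a point of $U$ near $x\in K$ by its coordinatewise maximum with $x$.

Apply Claim 3.2 to the rescaled cube $X_i$. We obtain a constant $b_i>0$ and, for every large $k$, a finite chain between $X_{i+1}$ and $X_i$ that no regular $u\in\mathcal P_k$ matches within $b_ik^{-2/(n+3)}$.

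Choose such $k_i\to\infty$ with $\omega_{k_i}\le b_i/2$. Concatenate the chains and apply Result 2.2, with tolerance $\frac12b_ik_i^{-2/(n+3)}$ on chain $i$. $\square$

## 4 Approximation by Quasi-Regular Functions

When we impose only the curvature that theory requires, the exponent no longer depends on the number of goods.

**Result 4.1** *For all $k\ge2$,*

$$\frac ck\le\sup_{v\in\mathcal V}Q_k(v)\le C\,\frac{(\log k)^5}k.$$

For the upper bound, we add up one smooth step for each set in a chain. Sums of this kind are not usually quasi-convex. We choose the steps so that, wherever two of them overlap, the disagreement between their gradients is small compared with their curvature.

### 4.1 Smoothed Distances

Let $\ell=\log(1/\epsilon)$. Apply Result 2.1 with $\epsilon^2$ in place of $\epsilon$, and add $\mathbb R^n_+$ to each set. Precede the resulting chain by finely spaced translates of its first member by $s\mathbf 1$, for $0<s\le2$.

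After renumbering, we have a chain $A_0\subseteq\dots\subseteq A_N=\mathbb R^n_+$ with $N+1\le\epsilon^{-(n+2)}$. Consecutive members are within $\epsilon^2$ of each other, and $A_0$ is at distance at least one from $\bar X$. Each member is the sum of $\mathbb R^n_+$ and a compact convex subset of $[0,3]^n$.

The expenditure functions $E_j(p)=\min_{x\in A_j}p\cdot x$ are concave and $3\sqrt n$-Lipschitz on $[0,1]^n$, and non-increasing in $j$. Define

$$V_j(x)=\int_{[0,1]^n}\exp\left(\frac{E_j(p)-p\cdot x}\epsilon-1\right)dp,\qquad B_j=\log V_j.\tag{4}$$

Logarithmic Laplace transforms of this kind, and moment inequalities for their derivatives, are familiar from the theory of barrier functions. See Nesterov and Nemirovskii (1994) and Bubeck and Eldan (2015).

We use the following consequence of the lemma of Borell (1974). If $Y$ is an affine function of a random vector with a log-concave density, then

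$$\mathbb EY^4\le C(\mathbb EY^2)^2.\tag{5}$$

**Claim 4.1** *Fix $x\in\bar X$ and a unit vector $\theta$. Write $b_j=\partial_\theta B_j(x)$ and $s_j^2=\partial_\theta^2B_j(x)$. The following hold at $x$.*

(a) *$0\le B_j-B_{j+1}\le\sqrt n\,\epsilon$.*

(b) *$B_j\ge\operatorname{dist}(x,A_j)/\epsilon-C\ell$. If $x\in A_j$, then $B_j\le-1$.*

(c) *$|b_j|\le C/\epsilon$ and $c\le s_j^2\le C/\epsilon^2$. Every first partial derivative of $B_j$ is at most $-c$.*

(d) *If $i<j$ and $\Delta\equiv B_i-B_j\le1$, then $(b_i-b_j)^2\le C\Delta^{3/2}s_i^2$.*

*Proof.* Part (a) follows from $0\le E_j-E_{j+1}\le\sqrt n\,\epsilon^2$.

For (b), if $x\in A_j$ then $E_j(p)\le p\cdot x$, which gives the upper bound. For the lower bound, let $p^*$ be the unit vector pointing from $x$ to its projection on $A_j$, or zero if $x\in A_j$. Then $p^*\in[0,1]^n$ and $E_j(p^*)-p^*\cdot x=\operatorname{dist}(x,A_j)$. Restrict the integral to a cube of side $\epsilon$ containing $p^*$, on which the exponent varies by at most $C$.

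For (c), let $\mu_j$ be the probability distribution with density proportional to the integrand in (4). This density is log-concave. The numbers $b_j$ and $s_j^2$ are the mean and variance of $-p\cdot\theta/\epsilon$ under $\mu_j$, which gives the bounds $C/\epsilon$ and $C/\epsilon^2$.

Partition $[0,1]^n$ into equal cubes with side between $\epsilon/2$ and $\epsilon$. On each cube, the conditional density is within a constant factor of the uniform density. The conditional variance of $p\cdot\theta$ is therefore at least $c\epsilon^2$, and the conditional mean of each coordinate of $p$ is at least $c\epsilon$. The rest of (c) follows.

For (d), the density of $\mu_j$ with respect to $\mu_i$ is

$$\rho=e^\Delta e^{(E_j-E_i)/\epsilon}\le e^\Delta.$$

Put $g=e^\Delta-\rho$ and $Y=-p\cdot\theta/\epsilon-b_i$, and take expectations under $\mu_i$. Then $0\le g\le e$, $\mathbb Eg=e^\Delta-1\le2\Delta$ and $\mathbb EY=0$. Hölder's inequality and (5) give

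$$|b_j-b_i|=|\mathbb E\,\rho Y|=|\mathbb E\,gY|\le(\mathbb Eg^{4/3})^{3/4}(\mathbb EY^4)^{1/4}\le C\Delta^{3/4}s_i.\qquad\square$$

What matters in (d) is that the exponent of $\Delta$ exceeds one.

### 4.2 The Upper Bound

Let $S(t)=e^t/(1+e^t)$, so that $0<S'(t)\le e^{-|t|}$ and $|S''|\le S'$. Let $m=\lceil\kappa\ell^3\rceil$, where the constant $\kappa$ is chosen below. Define

$$W=\sum_{j=0}^NS(mB_j)=\sum_{j=0}^N\frac{V_j^m}{1+V_j^m}.$$

*Degree.* Suppose every coordinate of $z\in\mathbb C^n$ has imaginary part smaller than $\epsilon/(nm)$ in modulus. The integrand defining $V_j(z)$ then has its argument in $(-1/m,1/m)$, and so does $V_j(z)$. Hence $V_j(z)^m$ has positive real part.

It follows that $W$ is holomorphic on this region and bounded there by $N+1$. By Result A.1, for $k\ge Cm\ell/\epsilon$ there is a $P\in\mathcal P_k$ with $\|P-W\|\le\epsilon$. We show that $-P$ is quasi-regular and has the right contour sets.

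*Monotonicity.* Fix $x\in\bar X$. By Claim 4.1(b), $B_0(x)>0>B_N(x)$. By (a), some $j$ has $|mB_j(x)|\le1$. Define

$$J=\{j:|mB_j(x)|\le(n+6)\ell\},\qquad Z=\sum_{j\in J}S'(mB_j(x))\ge S'(1).$$

By (c), each first partial derivative of $W$ is at most $-cmZ$. Those of $P$ are therefore negative.

*Curvature.* Fix a unit vector $\theta$. By (c), indices outside $J$ contribute at most

$$C(N+1)\,\epsilon^{n+6}m^2\epsilon^{-2}\le\epsilon$$

in absolute value to each of $\partial_\theta W$ and $\partial_\theta^2W$. For $j\in J$, put $w_j=S'(mB_j(x))/Z$, and let $\bar b=\sum_Jw_jb_j$. Then

$$|\partial_\theta P-mZ\bar b|\le C\epsilon,\qquad
\partial_\theta^2P\ge mZ\Big(\sum_Jw_js_j^2-m\sum_Jw_jb_j^2\Big)-C\epsilon.\tag{6}$$

For $i,j\in J$ we have $|B_i-B_j|\le2(n+6)\ell/m\le1$. By (d),

$$\sum_Jw_jb_j^2=\bar b^2+\sum_{\substack{i,j\in J\\ i<j}}w_iw_j(b_i-b_j)^2\le\bar b^2+C(\ell/m)^{3/2}\sum_Jw_is_i^2.$$

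This last $C$ does not depend on $\kappa$. We choose $\kappa$ so that

$$Cm(\ell/m)^{3/2}\le C\kappa^{-1/2}\le\tfrac12.$$

Now suppose that $\partial_\theta P(x)=0$. Then $|\bar b|\le C\epsilon/m$, and (6) and (c) give

$$\partial_\theta^2P(x)\ge mZ\,(c/2-C\epsilon^2)-C\epsilon>0.$$

Thus the restriction of $P$ to a segment of $\bar X$ never attains its maximum in the interior of that segment. Hence $P$ is quasi-convex.

*Contour sets.* If $x\in A_j\cap\bar X$, then $B_i(x)\le-1$ for all $i\ge j$, and so

$$W(x)\le j+(N+1)e^{-m}.$$

If $\operatorname{dist}(x,A_j)\ge C\epsilon\ell$, with $C$ large enough, then $B_i(x)\ge1$ for all $i\le j$, and so

$$W(x)\ge(j+1)(1-e^{-m}).$$

Since $(N+1)e^{-m}\le\epsilon$, the set $\{P\le j+\frac12\}$ contains $A_j\cap\bar X$ and lies within $C\epsilon\ell$ of $A_j$. Applying this to the untranslated members of the chain gives $D(v,-P)\le C\epsilon\ell$.

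The construction requires $k\ge C\ell^4/\epsilon$. Taking $\epsilon=C(\log k)^4/k$ proves the upper bound. $\square$

### 4.3 The Lower Bound

Rescale each $\phi_i$ affinely so that it maps $[0,1]$ onto itself. This leaves $\mathcal P_k$ unchanged. Put $\delta=1/(2k+4)$, and for $1\le j\le k+1$ define

$$K_j=\{x\in\bar X:\phi_1(x_1)\ge(2j+(-1)^j)\delta,\ \ \phi_n(x_n)\ge(2j-(-1)^j)\delta\}.$$

These admissible sets are nested. Suppose that a quasi-regular $u\in\mathcal P_k$ matches each of them within $\delta/(2\beta)$.

Let $p(z)$ be the value of $u$ on edge 1 where $\phi_1=z$, minus its value on edge $n$ where $\phi_n=z$. Comparing thresholds shows that $p(2j\delta)$ is positive for odd $j$ and negative for even $j$. So $p$ changes sign at least $k$ times, which is impossible for a polynomial of degree less than $k$.

Result 2.2 now gives a $v$ with $Q_k(v)\ge\delta/(4\beta)$. This completes the proof of Result 4.1. $\square$

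## 5 Analytic Preferences

The cost of concavity is not confined to irregular indifference maps. Consider

$$v^*(x)=\frac{\frac1{10}+\frac1{n-1}\sum_{i<n}x_i}{2-x_n}.$$

Its indifference surfaces are hyperplanes that are not parallel. Such preferences are a classical example of non-concavifiability; see Aumann (1975) and Reny (2013). In this section, constants may also depend on $v$.

**Result 5.1** *Let $v\in\mathcal V$ be real analytic near $\bar X$, with all first partial derivatives positive on $\bar X$. Then*

$$R_k(v)\le C/k,\qquad Q_k(v)\le Ce^{-ck}.$$

*The function $v^*$ satisfies these assumptions, and $R_k(v^*)\ge c/k$.*

*Proof.* Along a segment directed towards $\mathbf 1$, $v$ increases at a rate of at least $c$ per unit length. So if an increasing transformation of $u$ is uniformly within $\eta$ of $v$, then $D(v,u)\le C\eta$.

Quasi-concavity gives $\partial_\theta^2v\le0$ whenever $\theta\perp\nabla v$. Splitting a general unit vector into tangential and normal parts, we find a constant $b$ with $\partial_\theta^2v\le b|\partial_\theta v|$ on $\bar X$.

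Let $q(x)=\exp(\lambda|x-\mathbf 1|^2)$, with $\lambda=1+b^2$. Writing $r=2\lambda(x-\mathbf 1)\cdot\theta$, we have

$$\partial_\theta^2q-b|\partial_\theta q|=(2\lambda+r^2-b|r|)\,q\ge1+b^2/4.$$

For $T\ge1$, the function $w=q-Tv$ has first partial derivatives at most $-c$, and

$$\partial_\theta^2w\ge1+b^2/4-b|\partial_\theta w|.\tag{7}$$

*The quasi-concave bound.* Result A.1 gives $P\in\mathcal P_k$ with $\|P-w\|\le CTe^{-ck}$. Take $T$ to be a small multiple of $e^{ck}$. Then $P$ is decreasing, and by (7), $\partial_\theta^2P>0$ wherever $\partial_\theta P=0$. Thus $-P$ is quasi-regular, and $-P/T$ is within $C/T$ of $v$.

*The concave bound.* We use the classical exponential transformation. By (7),

$$\partial_\theta^2e^w=\big(\partial_\theta^2w+(\partial_\theta w)^2\big)e^w\ge e^w\ge e^{-CT}.$$

The first partial derivatives of $e^w$ are at most $-e^{-CT}$, and $|e^w|\le e^{CT}$ on a fixed complex neighbourhood of $\bar X$.

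Take $T$ to be a small multiple of $k$. Result A.1 gives a positive, convex, decreasing $P\in\mathcal P_k$ with $|\log P-w|\le1$. Thus $-P$ is regular, and $-(\log P)/T$ is within $C/T$ of $v$.

*The example.* Let $\delta=30\epsilon$ and $N=\lfloor1/(100\epsilon)\rfloor$. For $0\le j\le N$, put

$$\tau_j=\tfrac12-j\delta\in[\tfrac15,\tfrac12],\qquad K_j=\{v^*\ge\tau_j\}.$$

For $1\le j<N$, let $a$ have last coordinate one and all others $\tau_{j-1}-\frac1{10}$. Let $a'$ have last coordinate zero and all others $2\tau_{j+1}-\frac1{10}$. Then $a\in K_{j-1}$, $a'\in K_{j+1}$, and

$$v^*\left(\tfrac35a+\tfrac25a'\right)=\tau_j-\delta/7.$$

Since $v^*$ is 2-Lipschitz, (2) holds.

Suppose a regular $u\in\mathcal P_k$ has $D(v^*,u)<\epsilon$, and use the notation of Claim 3.1. Since $K_2\supseteq[0.7,1]^n$, we have $0\le F\le t_2$ on $[3/4,1]^n$. Applying Result A.2(a) one coordinate at a time gives $F(0)\le e^{Ck}t_2$.

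On the other hand, $v^*(0)=1/20$, so $F(0)>t_N$. Claim 3.1 gives $N\le Ck$, and hence $\epsilon\ge c/k$. $\square$

## 6 Conclusions

For the functional forms considered here, concave and quasi-concave specifications can approximate the same preferences, but at very different rates. In the worst case, accuracy $\epsilon$ requires degree of order $\epsilon^{-(n+3)/2}$ under concavity. Under quasi-concavity it requires degree $\epsilon^{-1}$, up to logarithmic factors. The gap is present even among preferences that have concave representations.

This limits what prior elicitation can achieve. Suppose that the prior probability of index $k$ is $2^{-(k-1)}$, as in the application of McCausland (2008). By Section 3.3, for each small $\epsilon$ there is a preference whose indifference map is matched within $\epsilon$ with prior probability at most $\exp(-c\epsilon^{-(n+3)/2})$. This holds whatever conditional priors are placed on the regular coefficient vectors.

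Our results concern ordinal approximation. They do not address models of random choice in which the values of utility matter, or the computational difficulty of a non-convex parameter space. We have also not determined whether any logarithmic factor is needed in Result 4.1.

## A On the Approximation and Growth of Polynomials

We use two classical theorems of Bernstein; see Trefethen (2013) and Ransford (1995). Let $\mathcal E_\tau$ be the filled ellipse with foci $\pm1$ and semi-minor axis $\sinh\tau$.

1. If a function is holomorphic and bounded by $M$ inside $\mathcal E_\tau$, its $j$'th Chebyshev coefficient is at most $2Me^{-j\tau}$ in modulus.
2. If a polynomial of degree at most $k$ is bounded by $M$ on $[-1,1]$, it is bounded by $Me^{k\tau}$ on $\mathcal E_\tau$.

**Result A.1** *Let $0<h\le1$. Suppose that $G$ is real on $\bar X$, and is holomorphic and bounded by $M$ on $\{z\in\mathbb C^n:\operatorname{dist}(z_i,[0,1])<h\text{ for all }i\}$. Then some $P\in\mathcal P_k$ satisfies*

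$$\|P-G\|\le CMh^{-n-4}e^{-ckh}.$$

*Proof.* Rescale each $\phi_i$ to have range $[-1,1]$. Its inverse is holomorphic and Lipschitz on a complex neighbourhood of that interval. Hence $G\circ\phi^{-1}$ is holomorphic and bounded by $M$ on $\mathcal E_{ch}^n$.

Apply the first theorem in each variable. The tensor Chebyshev coefficient with multi-index $\iota$ is at most $2^nMe^{-ch|\iota|_1}$ in modulus. By Markov's inequality for derivatives, the corresponding basis function, composed with $\phi$, has norm at most $C(1+|\iota|_1)^4$. Summing over the multi-indices with $\max_i\iota_i\ge k$ gives the result. $\square$

**Result A.2** *Let $p$ be a polynomial of degree at most $k$, with $|p|\le e^J$ on $[-H,H]$.*

(a) *For every complex $z$, $\log|p(z)|\le J+k|z|/H$.*

(b) *If in addition $J\ge0$ and $|p|\le1$ on $[-H,0]$, then for $0<t\le H/36$,*

$$\log|p(t)|\le J/4+9kt/H.$$

*Proof.* If $\sinh\tau=|z|/H$, then $z/H\in\mathcal E_\tau$ and $\tau\le|z|/H$. The second theorem gives (a).

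For (b), let $s=36t$, and consider the disc $|z|<s$ slit along $[-s,0]$. The function

$$\omega(z)=\frac4\pi\operatorname{Re}\arctan\sqrt{z/s}$$

is bounded and harmonic there. Apart from the point $-s$, its boundary values are zero on the slit and one on the circle. By (a) and the maximum principle for subharmonic functions,

$$\log|p|\le(J+ks/H)\,\omega.$$

Finally, $\omega(t)=\frac4\pi\arctan\frac16<\frac14$. $\square$
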